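# On the Curvature Required by ℓp-Robust Classifiers: A $d^{1/p}$ Law for All Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that decides about people should resist small attacks, and the recourse it offers should not jump between similar individuals. Both properties depend on its decision boundary. It has been unclear how flat the boundary of an optimally robust classifier can be made, since existing regularity theorems give no two-sided curvature bound. We prove such a bound for every distribution on $\mathbb R^d$ and every $\ell_p$ attack of radius $\epsilon$. For Euclidean attacks, some exact minimizer of the adversarial risk has curvature $O(\sqrt d\log d/\epsilon)$. For general $p$, giving up a fraction $\gamma$ of the radius yields curvature $O(d^{1/p}\log d/(\gamma\epsilon))$. For $\ell_\infty$ attacks this is optimal up to the logarithm. For finite $p$, the factor $d^{1/p}$ is optimal among classifiers that inherit the coordinate symmetries of the data, as ours do, and among all classifiers when the features are periodic.

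## 1 Introduction

Models used in lending or hiring are expected to withstand manipulation and to tell rejected individuals what to change. The attacker and the rejected applicant solve the same problem: each looks for the nearest point across the decision boundary. Robustness asks that this point be far from the data. Reliable recourse asks that it be unique and stable, which requires a boundary that does not bend sharply.

Experiments suggest that robust training flattens decision boundaries (Moosavi-Dezfooli et al. 2019), and García Trillos and Murray (2022) left a rigorous link between robustness and low curvature to later work. Bungert, García Trillos, and Murray (2023) proved that, for Euclidean attacks, some optimal robust classifier has a $C^{1,1/3}$ boundary. They left sharp regularity and other attack norms open. To our knowledge, no published result bounds the curvature from both sides in terms of $\epsilon$ and $d$ alone.

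Our approach has parallels with two observations that Krishna, Agarwal, and Lakkaraju (2023) use to compare recourse under robust and non-robust models. First, recourse cost is, to first order, a score divided by the norm of its gradient, so the troublesome points are those where the gradient is small. Second, maximizing a linear score over an $\ell_\infty$ box decouples, with each coordinate decided by the sign of the corresponding weight. We show that a classifier can be rebuilt at its troublesome points at no cost in robustness, and we use maximization over boxes to rebuild it.

**Present work.** We convert any classifier into one whose boundary is touched on both sides by balls of radius $r$, and so has curvature at most $1/r$. Robustly classified points stay robustly classified, at the radius shown below, so the guarantee holds for all distributions at once. Throughout, $c>0$ is an absolute constant.

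| Attack | Radius kept | We attain $r=$ | In the worst case, $r$ is at most |
|---|---|---|---|
| $\ell_2$ | $\epsilon$ | $c\epsilon/(\sqrt d\log 2d)$ | $4\epsilon/\sqrt d$ (symmetric or periodic) |
| $\ell_p$ | $(1-\gamma)\epsilon$ | $c\gamma\epsilon/(d^{1/p}\log 2d)$ | $4\epsilon/d^{1/p}$ (symmetric or periodic, $\gamma\le\frac12$) |
| $\ell_\infty$ | $(1-\gamma)\epsilon$ | $c\gamma\epsilon/\log 2d$ | $7\gamma\epsilon$ (all classifiers, $d\ge2$) |

## 2 Related Work

**Algorithmic Recourse.** Wachter, Mittelstadt, and Russell (2017) cast recourse as a search for a nearby accepted point. Fokkema, de Heide, and van Erven (2023) showed that some models admit no continuous recourse. Krishna et al. (2023) bound the effect of adversarial training on the cost and validity of recourse for linear and kernel models. They do not study boundary regularity.

**Regularity of Robust Classifiers.** Awasthi, Frank, and Mohri (2021) and Bungert et al. (2023) establish the existence of optimal robust classifiers and obtain touching balls on one side of the boundary. Balls on one side still allow corners. Balls on both sides correspond to a Lipschitz normal (Lewicka and Peres 2020) and to positive reach (Federer 1959).

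**Interposition and Gaussian Smoothing.** The closest geometric result is Ilmanen's (1993) lemma, proved in detail by Bernard (2010) and by Fathi and Zavidovique (2010). It places a $C^{1,1}$ hypersurface midway between two separated sets, so we do not claim the bare $C^{1,1}$ property as new. That hypersurface is a regular level set with no quantitative lower bound on the gradient, and its curvature is therefore uncontrolled. Our contribution is the uniform bound and its dependence on $d$ and $p$. We use Gaussian smoothing of a base classifier (Cohen, Rosenfeld, and Kolter 2019). Our Hessian estimate is a Gaussian version of Talagrand's (1996) comparison between the first two Fourier levels of a monotone function.

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B_p(x,\epsilon)$ for the open $\ell_p$ ball. We set $d^{1/\infty}=1$. A classifier is the set $A\subseteq\mathbb R^d$ of accepted points. It is *$L$-periodic* if $A+L\mathbb Z^d=A$. These are the classifiers on the torus $(\mathbb R/L\mathbb Z)^d$.

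**Adversarially Robust Models.** The robustly accepted and robustly rejected points form the closed sets
$$P_\epsilon(A)=\{x:\mathbb B_p(x,\epsilon)\subseteq A\},\qquad N_\epsilon(A)=\{x:\mathbb B_p(x,\epsilon)\cap A=\emptyset\}.$$
The adversarial risk $R_\epsilon(A)$ is the probability of drawing a positive example outside $P_\epsilon(A)$ or a negative example outside $N_\epsilon(A)$. For $p=2$, every distribution on $\mathbb R^d\times\{\pm1\}$ has a Borel minimizer (Bungert et al. 2023).

We say that $B$ *$\gamma$-preserves* $A$ if
$$P_\epsilon(A)\subseteq P_{(1-\gamma)\epsilon}(B)\quad\text{and}\quad N_\epsilon(A)\subseteq N_{(1-\gamma)\epsilon}(B).$$
In that case $R_{(1-\gamma)\epsilon}(B)\le R_\epsilon(A)$ for every distribution.

**Algorithmic Recourse.** A recourse for $x$ under a closed classifier $B$ is a point of $B$ nearest to $x$ in Euclidean distance. Its cost is $\operatorname{dist}(x,B)$. We call a closed classifier $B$ *$r$-smooth* if each $x\in\partial B$ has a unit vector $n$ with
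$$\mathbb B_2(x+rn,r)\subseteq B,\qquad \mathbb B_2(x-rn,r)\cap B=\emptyset .$$

## 4 Our Theoretical Analysis

We first construct smooth robust classifiers (Sec. 4.1) and then show that the rates are tight (Sec. 4.2). Complete proofs are in Appendix A.

### 4.1 Smoothness Analysis

We begin with two standard facts that connect scores, smoothness and recourse.

**Lemma 1** (Scores, smoothness and recourse).

(a) *Let $u$ be $C^1$. Suppose that at every zero $x$ of $u$ we have $\nabla u(x)\ne0$, and $\nabla u$ is $(|\nabla u(x)|/r)$-Lipschitz on $\mathbb B_2(x,2r)$. Then $\{u\ge0\}$ is $r$-smooth.*

(b) *If $B$ is $r$-smooth and $t<r$, then every point of cost at most $t$ has a unique recourse $\pi(x)$. On these points $\pi$ is $r/(r-t)$-Lipschitz.*

*Implications:* We need to bound the Hessian of a score *relative to its gradient*. Gaussian smoothing alone does not do so, because contributions to the gradient can cancel. The next property prevents cancellation.

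**Definition 1** (Locally monotone classifier). Let $W_x=x+[-h/8,h/8]^d$. A Borel function $F:\mathbb R^d\to\{\pm1\}$ is *$h$-monotone* if every $x$ has a sign vector $s\in\{\pm1\}^d$ such that $F(z)$ is nondecreasing in each $s_iz_i$ on $W_x$.

Given $h>0$ and $0<\eta\le1/8$, we set
$$\lambda=\sqrt{\log(d/\eta)},\qquad \sigma=\frac h{40\lambda},\qquad \rho=\frac{\sigma}{10\lambda}=\frac{h}{400\log(d/\eta)},\qquad \delta=h\sqrt d .$$

**Lemma 2** (Smoothing a locally monotone classifier). *Let $F$ be $h$-monotone. Put $w(x)=\mathbb E F(x+\sigma\xi)$ with $\xi\sim\mathcal N(0,I_d)$, and $K=1+\delta|\nabla w|$. Then $|\nabla w|\le1/\sigma$, and for every $x$:*

(a) *if $F$ is constant on $W_x$, then $F(x)w(x)>0$;*

(b) *if $|w(x)|\le1/2$, then $\delta|\nabla w(x)|\ge1$;*

(c) *$\delta\|\nabla^2w(y)\|\le 3K(x)/\rho$ whenever $|y-x|\le\rho$.*

*Proof Sketch.* By monotonicity, each partial derivative of $w$ is essentially the influence of a coordinate. The influences cannot all be small when $|w|\le1/2$, and each one controls its own row of the Hessian. See Appendix A.2.

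*Implications:* The lower bound on the gradient loses a factor $\sqrt d$, but the Hessian shrinks along with the gradient. Their ratio loses only a logarithm.

We obtain locally monotone classifiers by optimizing over boxes that widen and narrow as the input crosses a grid, much as in cubical subdivision.

**Definition 2** (Sliding boxes). Let $\operatorname{clip}$ denote projection onto $[0,h]$. For $t\in[0,h]$ put
$$J(t)=\big[\operatorname{clip}(4t-\tfrac{5h}2),\ \operatorname{clip}(4t-\tfrac h2)\big],$$
and extend by $J(t+h)=J(t)+h$. The box at $z$ is $Q(z)=\prod_iJ(z_i)$.

**Theorem 1** (Smooth classifiers for $\ell_p$ attacks). *Let $p\in[1,\infty]$, $\epsilon>0$ and $\gamma\in(0,1)$. Every classifier $A$ is $\gamma$-preserved by an $r$-smooth classifier $B$ with*
$$r=\frac{c\,\gamma\epsilon}{d^{1/p}\log 2d}.$$
*Every signed permutation of the coordinates that leaves $A$ invariant also leaves $B$ invariant. If $A$ is $L$-periodic, then $B$ can be taken $L$-periodic.*

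*Proof Sketch.* Accept $z$ when $Q(z)$ meets the closure of $A$, and apply Lemma 2. See Appendix A.3.

*Implications:* Consider $\ell_\infty$ attacks and Euclidean recourse, the setting of Krishna et al. (2023). Giving up one percent of the radius makes recourse unique and 2-Lipschitz up to a cost of order $\epsilon/\log d$, whatever the data.

For Euclidean attacks we can keep the whole radius. This is harder, because balls around oppositely labeled points may touch and leave no room for a grid. We first identify where there is room.

**Lemma 3** (Robustness keeps the score away from degeneracy). *Let $P,N\subseteq\mathbb R^d$ be nonempty closed sets at Euclidean distance at least $2$. There is a function $f$ with 1-Lipschitz gradient, invariant under every isometry preserving $P$ and $N$, such that*
$$\operatorname{dist}(x,P)<1\ \Longrightarrow\ f(x)>0\ \text{ and }\ f(x)+\tfrac12|\nabla f(x)|\ge\tfrac14 .$$
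*The same implication holds with $(N,-f)$ in place of $(P,f)$.*

*Proof Sketch.* Insert $f$ between two barriers built from the squared distances to $P$ and $N$, as in Ilmanen's lemma. Then compare $f$ with a barrier halfway to the data point. See Appendix A.4.

Thus we may relabel freely wherever $f$ and $\nabla f$ are both small. The replacement must be joined to $f$ without the two gradients cancelling.

**Lemma 4** (An aligned replacement). *Let $\nabla f$ be 1-Lipschitz and $\delta\le\eta$. Let $\psi$ be $h$-periodic with $\psi(t)=t(h-t)$ on $[0,h]$. Put $F(z)=1$ if*
$$\max_{y\in Q(z)}\Big(f(y)+\sum_i\psi(y_i)\Big)\ge0,$$
*and $F(z)=-1$ otherwise. Then $F$ is $h$-monotone, and its smoothing $w$ satisfies the following at every point:*

(a) *if $|\nabla f|\le1/4$ and $|f|\ge\delta$, then $fw>0$;*

(b) *for all $a,b\in[0,1]$,*
$$|a\nabla f+b\delta\nabla w|\ge\max\{a|\nabla f|,\ b\delta|\nabla w|\}-9\eta .$$

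*Proof Sketch.* The term $\psi$ makes the maximization strictly concave. Widening the box in a direction where $f$ clearly decreases then leaves the maximizer unchanged. Hence $\partial_iw$ and $\partial_if$ agree in sign, up to errors of small total norm. See Appendix A.5.

**Theorem 2** (Smooth optimal classifiers for $\ell_2$ attacks). *Let $p=2$ and $\epsilon>0$. Every classifier $A$ is $0$-preserved by an $r$-smooth classifier $B$ with $C^{1,1}$ boundary and*
$$r=\frac{c\,\epsilon}{\sqrt d\,\log 2d}.$$
*The symmetry and periodicity statements of Theorem 1 also hold. In particular, for every distribution on $\mathbb R^d\times\{\pm1\}$, some minimizer of $R_\epsilon$ is $r$-smooth.*

*Proof Sketch.* Use $f$ where its gradient is large and $\delta w$ where it is small. Lemma 4 controls the transition. See Appendix A.6.

*Implications:* Restricting adversarial training to classifiers of curvature $O(\sqrt d\log d/\epsilon)$ does not raise the optimal risk. No density, margin or bounded support is assumed.

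### 4.2 Tightness Analysis

Next, we show that the power of $d$ in Theorems 1 and 2 cannot be lowered.

**Theorem 3** (The factor $d^{1/p}$ is necessary). *Let $p\in[1,\infty]$ and $\epsilon>0$.*

(a) *There is a finite data set in $\mathbb R^d$, invariant under sign changes of the coordinates, on which some sign-invariant classifier has $R_\epsilon=0$. Every sign-invariant $r$-smooth classifier with $R_{\epsilon/2}=0$ on this data set has $r<4\epsilon d^{-1/p}$.*

(b) *On the torus of period $L=4\epsilon d^{-1/p}$ there is a two-point data set on which some classifier has $R_\epsilon=0$. Every $r$-smooth classifier on this torus that labels both points correctly has $r\le2\epsilon d^{-1/p}$.*

*Proof Sketch.* Change one feature slightly, take the recourse, and repeat. If recourse were unique up to a larger cost, this process would reach a point that must be rejected. See Appendix A.7.

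*Implications:* Part (a) covers every deterministic learner that commutes with sign changes of the features. Examples are nearest neighbors and ridge regression with a Gaussian or neural tangent kernel.

**Theorem 4** (Limits on radius and regularity). *Let $d\ge2$.*

(a) *For $p=\infty$ and $\gamma\in[0,1)$, every $r$-smooth classifier that $\gamma$-preserves $\{x_1>0,\ x_2>0\}$ has $r\le7\gamma\epsilon$.*

(b) *For $p=2$, there is a distribution for which no minimizer of $R_\epsilon$ has a $C^2$ boundary.*

*Proof Sketch.* The robust points force a corner in (a) and a jump in curvature in (b). See Appendix A.8.

*Implications:* For $\ell_\infty$ attacks, Theorem 1 is optimal in all parameters up to $\log 2d$, with no symmetry assumption. Part (b) is the limit anticipated by Bungert et al. (2023).

## 5 Conclusion

We showed that every $\ell_p$-robust classifier can be replaced by one of curvature $O(d^{1/p}\log d/\epsilon)$. The replacement loses any fixed fraction of the radius in general, and nothing when $p=2$. The rate is tight up to the logarithm for $\ell_\infty$ attacks, for symmetry-preserving classifiers, and for periodic features.

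Three questions remain. We do not know whether the logarithm is needed. For finite $p$, our lower bounds do not cover classifiers on $\mathbb R^d$ that break the symmetries of the data. For $2<p<\infty$, we do not know whether the same rate holds with $\gamma=0$.

## A Proofs for the Results in Section 4

We use two standard inequalities for $\xi\sim\mathcal N(0,I_d)$ (Boucheron, Lugosi, and Massart 2013). Here $\xi_{-i}$ denotes $\xi$ without its $i$-th coordinate.

- **Efron–Stein:** for square-integrable $g$, $\operatorname{Var}g(\xi)\le\sum_i\mathbb E\operatorname{Var}(g(\xi)\mid\xi_{-i})$.
- **Concentration:** for $\ell$-Lipschitz $g$ and $t>0$, $\Pr[g(\xi)-\mathbb Eg(\xi)\ge t]\le e^{-t^2/(2\ell^2)}$.

### A.1 Proof for Lemma 1

(a) Every boundary point $x$ of $\{u\ge0\}$ is a zero of $u$. Put $n=\nabla u(x)/|\nabla u(x)|$. For $|y-x|<2r$, Taylor's theorem gives
$$\Big|\frac{u(y)}{|\nabla u(x)|}-\langle n,y-x\rangle\Big|\le\frac{|y-x|^2}{2r}.$$
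The ball $\mathbb B_2(x\pm rn,r)$ is the set where $\pm\langle n,y-x\rangle>|y-x|^2/(2r)$. Hence $\pm u>0$ on it.

(b) Let $y,y'$ be recourses for points $x,x'$ of cost at most $t$. If $x\notin B$, the ball $\mathbb B_2(x,|x-y|)$ is disjoint from the inner ball at $y$ and touches it there. Thus $x=y-|x-y|n$. Since $y'$ lies outside the outer ball at $y$,
$$\langle x-y,y'-y\rangle\le\frac t{2r}|y'-y|^2 .$$
This is trivial if $x\in B$. Adding the same inequality with the roles exchanged gives
$$(1-t/r)|y'-y|^2\le\langle x'-x,y'-y\rangle.$$
Cauchy–Schwarz yields the Lipschitz bound, and taking $x=x'$ yields uniqueness. ∎

### A.2 Proof for Lemma 2

Put $\tau=e^{-25\lambda^2/2}\le(\eta/d)^{12}$, $\theta=4\sqrt{d\tau}$ and $\kappa=\delta/\sigma=40\lambda\sqrt d$. Then $\lambda\ge1$ and $\theta\le0.1$. Since $\lambda d\le(d/\eta)^2$ and $\eta\le1/8$,
$$\kappa(2\theta+\sqrt d\,\tau)\le360\lambda d(\eta/d)^6\le360\eta^4\le\eta. \tag{1}$$

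Differentiating the Gaussian density gives
$$\sigma\nabla w(x)=\mathbb E[F(x+\sigma\xi)\xi],\qquad\sigma^2\nabla^2w(x)=\mathbb E[F(x+\sigma\xi)(\xi\xi^T-I_d)].$$
The first identity implies $|\nabla w|\le1/\sigma$.

*Localization.* Fix $x$ and its sign vector $s$. Let $Z$ be the projection of $x+\sigma\xi$ onto $W_x$. Then $\tilde F=F(Z)$ is nondecreasing in every $s_i\xi_i$. Put
$$\mu=\mathbb E[\tilde F\xi],\qquad M=\mathbb E[\tilde F(\xi\xi^T-I_d)].$$
As $h/(8\sigma)=5\lambda$, we have $\Pr[Z\ne x+\sigma\xi]\le2d\tau$. So $\tilde F-F(x+\sigma\xi)$ has $L^2$ norm at most $2\sqrt{2d\tau}$. For a unit vector $v$, $\mathbb E\langle v,\xi\rangle^2=1$ and $\mathbb E(\langle v,\xi\rangle^2-1)^2=2$. Cauchy–Schwarz therefore gives
$$|w(x)-\mathbb E\tilde F|\le\theta,\qquad|\sigma\nabla w(x)-\mu|\le\theta,\qquad\|\sigma^2\nabla^2w(x)-M\|\le\theta. \tag{2}$$
The first bound proves (a).

*One coordinate at a time.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Given $\xi_{-i}$, almost surely $\tilde F=\operatorname{sign}(s_i\xi_i-t_i)$ for a threshold $t_i\in[-\infty,\infty]$. Hence
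$$D_i:=\mathbb E[\tilde Fs_i\xi_i\mid\xi_{-i}]=2\varphi(t_i)\in[0,1],\qquad \mathbb ED_i=s_i\mu_i=|\mu_i|. \tag{3}$$
Likewise,
$$\mathbb E[\tilde F(\xi_i^2-1)\mid\xi_{-i}]=2t_i\varphi(t_i),\qquad \operatorname{Var}(\tilde F\mid\xi_{-i})=4\Phi(t_i)\Phi(-t_i)\le2e^{-t_i^2/2}\le3D_i .$$
All these expressions are zero when $t_i=\pm\infty$.

*Proof of (b).* By (2), $|\mathbb E\tilde F|\le0.6$. Efron–Stein gives $0.64\le3\sum_i|\mu_i|\le3\sqrt d\,|\mu|$. By (1) and (2),
$$\delta|\nabla w(x)|\ge\frac{\kappa}{5\sqrt d}-\kappa\theta\ge8\lambda-\eta\ge1.$$

*Proof of (c).* Let $T=5\lambda$. The off-diagonal part of row $i$ of $M$ is $s_i\mathbb E[D_i\xi_{-i}]$. For a unit vector $v\perp e_i$, splitting at $|\langle v,\xi\rangle|=T$ gives
$$|\mathbb E[D_i\langle v,\xi\rangle]|\le T|\mu_i|+2\varphi(T).$$
Since $t\varphi(t)$ decreases for $t\ge1$, splitting at $|t_i|=T$ gives $|M_{ii}|\le T|\mu_i|+2T\varphi(T)$.

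As $\varphi(T)\le\tau/2$, row $i$ has norm at most $2T(|\mu_i|+\tau)$. Bounding the operator norm by the Frobenius norm, we get $\|M\|\le10\lambda(|\mu|+\sqrt d\,\tau)$. With (1) and (2),
$$\delta\|\nabla^2w(x)\|\le\frac{10\lambda}\sigma\Big(\delta|\nabla w(x)|+\kappa(2\theta+\sqrt d\,\tau)\Big)\le\frac{K(x)}\rho .$$
This holds at every point, so $\log K$ is $(1/\rho)$-Lipschitz. Thus $K(y)\le3K(x)$ for $|y-x|\le\rho$, which proves (c). ∎

### A.3 Proof for Theorem 1

*The boxes.* The endpoints of $J(t)$ are nondecreasing and 4-Lipschitz in $t$. Also $J(-t)=-J(t)$ and $J(t)\subseteq[t-h,t+h]$. Moreover:

- for $t\in[-h/8,5h/8]$, $J(t)$ lies in $[0,h]$ and has left endpoint $0$;
- for $t\in[3h/8,9h/8]$, $J(t)$ lies in $[0,h]$ and has right endpoint $h$.

Every interval of length $h/4$ lies in one of these two ranges, up to a shift by a multiple of $h$. Taking $s_i=1$ in the first case and $s_i=-1$ in the second gives the following.

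**(Q)** *For every $x$ there are a grid cube $C=m+[-h/2,h/2]^d$ and signs $s$ such that, for all $z\in W_x$, the box $Q(z)$ lies in $C$ and its $i$-th side has the fixed endpoint $m_i-s_ih/2$. The box grows with each $s_iz_i$, and $Q(z)\subseteq x+[-2h,2h]^d$.*

*Construction.* Take $\eta=1/8$, $h_0=\gamma\epsilon/(2d^{1/p})$ and any $h\in[h_0/2,h_0]$. Put $F(z)=1$ if $Q(z)$ meets the closure $\bar A$, and $F(z)=-1$ otherwise. The set $\{F=1\}$ is closed, and $F$ is $h$-monotone by (Q). Let $w$ be its smoothing and $B=\{w\ge0\}$.

*Preservation.* Let $\|x-x_0\|_p<(1-\gamma)\epsilon$. By (Q), every box $Q(z)$ with $z\in W_x$ lies in $\mathbb B_p(x_0,\epsilon)$. If $x_0\in P_\epsilon(A)$, then $F=1$ on $W_x$. If $x_0\in N_\epsilon(A)$, this open ball misses $\bar A$, so $F=-1$ on $W_x$. By Lemma 2(a), $w(x)$ has the required strict sign.

*Smoothness.* At a zero $x$ of $w$, Lemma 2(b) gives $K(x)\le2\delta|\nabla w(x)|$. By Lemma 2(c), $\|\nabla^2w\|\le6|\nabla w(x)|/\rho$ on $\mathbb B_2(x,\rho)$. So Lemma 1(a) applies with radius $\rho/6\ge c\gamma\epsilon/(d^{1/p}\log2d)$. Smoothness at one radius implies smoothness at all smaller radii.

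*Symmetry.* Each step commutes with signed permutations and with translations by $h\mathbb Z^d$. Suppose $A$ is $L$-periodic. If $L\ge4\epsilon d^{-1/p}$, choose $h=L/\lceil L/h_0\rceil$. Otherwise the torus has $\ell_p$ diameter below $2\epsilon$. Then $P_\epsilon(A)$ or $N_\epsilon(A)$ is empty, and a constant classifier suffices. ∎

### A.4 Proof for Lemma 3

The insertion step is Ilmanen's lemma. We include a known envelope proof (cf. Azagra and Mudarra 2021), which makes the invariance evident. Put
$$f_-=\tfrac12\big(1-\operatorname{dist}(\cdot,P)^2\big),\qquad f_+=\tfrac12\big(\operatorname{dist}(\cdot,N)^2-1\big).$$
The two distances sum to at least $2$, so $f_-\le f_+$. The function $f_-+|x|^2/2$ is a supremum of affine functions and is convex. Likewise $f_+-|x|^2/2$ is concave.

Call $g$ admissible if $g\le f_+$ and $g+|x|^2/2$ is convex. Let $f$ be the supremum of all admissible functions. It is admissible, satisfies $f\ge f_-$, and has the stated invariance.

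For any $v$, the function $\frac12(f(x+v)+f(x-v)-|v|^2)$ is admissible, by the concavity of $f_+-|x|^2/2$. It is therefore at most $f$. So the continuous function $f-|x|^2/2$ is midpoint concave, and hence concave. Since $f+|x|^2/2$ is convex as well, $\nabla f$ exists and is 1-Lipschitz.

Let $z\in P$ and $|x-z|<1$. Then $f(x)\ge f_-(x)>0$. At the midpoint $y=(x+z)/2$,
$$\tfrac38\le f_-(y)\le f(y)\le f(x)+\tfrac12|\nabla f(x)|+\tfrac18 .$$
The argument for $N$ is the same, using $-f\ge-f_+$. ∎

### A.5 Proof for Lemma 4

The maximum defining $F$ is continuous in $z$, and (Q) shows that $F$ is $h$-monotone. Fix $x$, and take $C,m,s$ from (Q). On $C$ the objective equals
$$H(y)=f(y)-|y-m|^2+\delta^2/4 .$$
Every $y\in Q(z)$ with $z\in W_x$ satisfies $|y-x|\le2\delta$.

(a) For such $y$,
$$|H(y)-f(x)|\le\delta/2+2\delta^2+\delta^2/4<\delta.$$
Hence $F$ equals the sign of $f(x)$ throughout $W_x$, and Lemma 2(a) applies.

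(b) The function $H$ is strictly concave. For $z\in W_x$, its maximizer $y(z)$ over $Q(z)$ is the unique solution of $y=\operatorname{Proj}_{Q(z)}(y+\frac12\nabla H(y))$, that is,
$$y=\operatorname{Proj}_{Q(z)}\big(m+\tfrac12\nabla f(y)\big). \tag{4}$$
The projection acts coordinatewise, and the endpoints are 4-Lipschitz. Thus
$$|y(z)-y(z')|\le\tfrac12|y(z)-y(z')|+4|z-z'|.$$
Consequently $G(z)=\nabla f(y(z))$ is 8-Lipschitz on $W_x$, and $|G(z)-\nabla f(x)|\le2\delta$.

Suppose $s_iG_i(z)\le-h$. Then $m_i+G_i(z)/2$ lies at or beyond the fixed endpoint $m_i-s_ih/2$. It projects to that endpoint whatever the value of $z_i$. So $y(z)$ solves (4) for every $z'\in W_x$ that differs from $z$ only in coordinate $i$, and $F$ is constant along that segment. In the notation of A.2, this means
$$D_i\le\mathbf 1\{s_iG_i(Z)>-h\}.$$

Put $g=\mathbb EG(Z)$. The map $\xi\mapsto G_i(Z)$ is $8\sigma$-Lipschitz. By concentration and (3),
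$$s_ig_i\le-2h\ \Longrightarrow\ |\mu_i|\le e^{-h^2/(128\sigma^2)}=\tau .$$

Obtain $\mu'$ from $\mu$ by zeroing the coordinates with $s_ig_i\le-2h$. Obtain $g'$ from $g$ by zeroing those with $-2h<s_ig_i<0$. Since $s_i\mu_i\ge0$, every product $g_i'\mu_i'$ is nonnegative. Therefore
$$|ag'+b\kappa\mu'|\ge\max\{a|g'|,\ b\kappa|\mu'|\}. \tag{5}$$
Moreover, using (1) and (2) for the second estimate,
$$|g'-\nabla f(x)|\le2h\sqrt d+2\delta\le4\eta,\qquad|\kappa\mu'-\delta\nabla w(x)|\le\kappa(\sqrt d\,\tau+\theta)\le\eta .$$
Replacing $g'$ by $\nabla f(x)$ and $\kappa\mu'$ by $\delta\nabla w(x)$ changes the left side of (5) by at most $5\eta$ and the right side by at most $4\eta$. ∎

### A.6 Proof for Theorem 2

Rescale so that $\epsilon=1$, and put $P=P_1(A)$ and $N=N_1(A)$. If either is empty, take a constant classifier. Otherwise they are at distance at least $2$. Let $f$ be given by Lemma 3.

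*Construction.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[3/16,\infty)$. Put
$$C_0=\sup|\chi_0'|+\sup|\chi_0''|,\qquad \eta=\frac1{96(9+2C_0)},\qquad h_0=\frac{\eta}{\sqrt d}.$$
Take $h\in[h_0/2,h_0]$, so that $\rho\le\sigma\le\delta\le\eta$. Let $w$ be given by Lemma 4.

The function $\omega(x)=\mathbb E|\nabla f(x+\sigma\xi)|$ is the Gaussian average of a 1-Lipschitz function. Hence $|\nabla\omega|\le1$ and $\|\nabla^2\omega\|\le1/\sigma$. It differs from $|\nabla f|$ by at most $\sigma\sqrt d\le1/16$. So $\chi=\chi_0\circ\omega$ satisfies $|\nabla\chi|\le C_0$, $\|\nabla^2\chi\|\le C_0/\sigma$, and
$$\chi<1\Rightarrow|\nabla f|>\tfrac1{16},\qquad\chi>0\Rightarrow|\nabla f|<\tfrac14. \tag{6}$$
Define
$$u=(1-\chi)f+\chi\delta w,\qquad B=\{u\ge0\}.$$

*Preservation.* Let $\operatorname{dist}(x,P)<1$, so that $f(x)>0$. If $\chi(x)=0$, then $u(x)>0$. Otherwise (6) and Lemma 3 give $f(x)>1/8\ge\delta$. Then $w(x)>0$ by Lemma 4(a), so again $u(x)>0$. In the same way, $u(x)<0$ when $\operatorname{dist}(x,N)<1$.

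*The gradient at a zero.* Let $u(x)=0$. If $\chi(x)=0$, then $f(x)=0$. If $\chi(x)>0$, then (6) and Lemma 4(a) exclude $|f(x)|\ge\delta$. So $|f(x)|\le\delta$ in both cases. At $x$, put
$$\Gamma=\max\{(1-\chi)|\nabla f|,\ \chi\delta|\nabla w|\}.$$
If $\chi\le2/3$, then $\Gamma\ge1/48$ by (6). If $\chi>2/3$, then $|w|=(1-\chi)|f|/(\chi\delta)\le1/2$, and Lemma 2(b) gives $\Gamma\ge2/3$.

We have
$$\nabla u=(1-\chi)\nabla f+\chi\delta\nabla w+(\delta w-f)\nabla\chi.$$
Lemma 4(b) yields $|\nabla u(x)|\ge\Gamma-9\eta-2C_0\eta=\Gamma-1/96\ge\Gamma/2$. Therefore
$$1\le96|\nabla u(x)|,\qquad\chi(x)K(x)\le1+\Gamma\le98|\nabla u(x)|. \tag{7}$$

*The Hessian nearby.* The gradient of $u$ is locally Lipschitz. With $q=\delta\nabla w-\nabla f$, almost everywhere
$$\nabla^2u=(1-\chi)\nabla^2f+\chi\delta\nabla^2w+\Big[q\nabla\chi^T+\nabla\chi\,q^T+(\delta w-f)\nabla^2\chi\Big].$$
We bound the three terms at a point $y$ with $|y-x|\le\rho$.

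- The first has norm at most $1\le1/\rho$.
- For the second, use Lemma 2(c), $\chi(y)\le\chi(x)+C_0\rho$, and $\rho K(x)\le\rho+\rho\delta/\sigma\le1$. Its norm is at most $3(\chi(x)K(x)+C_0)/\rho$.
- The bracket vanishes off the support of $\chi$. On that support $|\nabla f(y)|\le1/4$, so $|f(y)|\le\delta+\rho/4+\rho^2/2\le1$ and $|q(y)|\le2/\sigma$. Its norm is at most $6C_0/\sigma\le6C_0/\rho$.

Combining these bounds with (7) gives
$$\|\nabla^2u(y)\|\le C_1|\nabla u(x)|/\rho,\qquad C_1=96(1+9C_0)+294.$$
Lemma 1(a) applies with radius $\rho/C_1\ge c/(\sqrt d\log2d)$. The boundary is a regular level set of $u$, so it is $C^{1,1}$.

The functions $f$, $w$ and $\chi$ inherit the signed-permutation symmetries of $A$. In the periodic case, choose $h$ as in A.3. The last assertion follows by taking $A$ to be a minimizer of $R_\epsilon$. ∎

### A.7 Proof for Theorem 3

(a) Let $b=2\epsilon d^{-1/p}$, and let the positive points be $V=\{\pm b\}^d$. The $\ell_p$ distance to $V$ is
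$$\Delta(x)=\big\|(|x_i|-b)_{i\le d}\big\|_p.$$
The set $\Sigma=\{\Delta=2\epsilon\}$ is compact. Let the negative points be a finite sign-invariant subset of $\Sigma$ whose open $\ell_p$ balls of radius $\epsilon/2$ cover $\Sigma$. The classifier $\{\Delta<\epsilon\}$ has $R_\epsilon=0$.

Suppose $B$ is sign-invariant and $r$-smooth, with $R_{\epsilon/2}(B)=0$ and $r\ge2b$. Then $B$ contains $V$ and misses $\Sigma$. Among the points of $B\cap\{\Delta<2\epsilon\}$, choose $x$ with the most zero coordinates. Since $\Delta(x)<\|(b,\dots,b)\|_p$, some coordinate satisfies $0<|x_i|<2b$.

By Lemma 1(b), $t\mapsto\pi(x-tx_ie_i)$ for $t\in[0,1]$ is a continuous path in $B$ starting at $x$. It misses $\Sigma$, so its endpoint $x'$ has $\Delta(x')<2\epsilon$.

Recourse is unique and $B$ is sign-invariant. So every coordinate reflection that fixes $x-x_ie_i$ also fixes $x'$. Thus $x'$ has more zero coordinates than $x$, a contradiction.

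(b) Label $0$ positive and $(L/2,\dots,L/2)$ negative. Their $\ell_p$ distance on the torus is $2\epsilon$, so zero risk is attainable.

Suppose $B\ni0$ is $L$-periodic and $r$-smooth with $r>L/2$. By periodicity, $y+te_j$ has cost at most $L/2$ for every $y\in B$ and $t\in\mathbb R$. By Lemma 1(b), we can define continuous maps $g_j:\mathbb R^j\to B$ by $g_0=0$ and
$$g_j(t_1,\dots,t_j)=\pi\big(g_{j-1}(t_1,\dots,t_{j-1})+t_je_j\big).$$
Each projection moves its argument by at most $L/2$. Hence $|g_d(t)-t|\le dL/2$ for all $t\in\mathbb R^d$.

For any $y\in\mathbb R^d$, the map $t\mapsto y+t-g_d(t)$ sends the closed ball of radius $dL/2$ about $y$ into itself. By Brouwer's theorem it has a fixed point, at which $g_d(t)=y$. So $B=\mathbb R^d$, which mislabels the negative point. ∎

### A.8 Proof for Theorem 4

(a) Preservation forces
$$\{\min(x_1,x_2)>\gamma\epsilon\}\subseteq B\subseteq\{\min(x_1,x_2)\ge-\gamma\epsilon\}.$$
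So $\partial B$ contains a point $(t,t,0,\dots,0)$ with $|t|\le\gamma\epsilon$. Its inner ball lies in $B$, which gives $t+rn_i-r\ge-\gamma\epsilon$ for $i=1,2$. One of $n_1,n_2$ is at most $1/\sqrt2$. Hence $r\le2\gamma\epsilon/(1-1/\sqrt2)\le7\gamma\epsilon$.

(b) Let $S$ be a line segment of positive length. Give the positive class the support $\{\operatorname{dist}(\cdot,S)\le\epsilon\}$ and the negative class the support $\{\operatorname{dist}(\cdot,S)\ge3\epsilon\}$. The classifier $A=\{\operatorname{dist}(\cdot,S)<2\epsilon\}$ has zero risk.

For any minimizer $B$, the closed sets $P_\epsilon(B)$ and $N_\epsilon(B)$ must therefore contain these supports. Hence $A\subseteq B\subseteq\bar A$ and $\partial B=\partial A$. This surface is a cylinder with hemispherical caps. At the junction one principal curvature jumps from $0$ to $1/(2\epsilon)$, so the surface is not $C^2$. ∎
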